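# Escape Times and Long-Run Selection for Momentum SGD under Random Reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escape-time laws for SGD assume independent minibatches, while training usually reshuffles the data in every epoch. We prove the corresponding laws for heavy-ball SGD under random reshuffling, with errors that do not depend on the dimension. Over a finite window, the probability of any set of paths is bracketed by an entropy minimization over doubly stochastic matrices. In particular, every path event under reshuffling is at most twice as likely as a slightly enlarged event under iid sampling. For nonconvex losses with nondegenerate critical points, and small steps at a fixed epoch duration, we identify the exponential order of the complete mean exit time and of the stationary mass of each minimum. Reshuffling never lowers an escape barrier, raises it strictly under full-rank noise, and makes it infinite for short epochs. The two samplers can settle in different minima even when the noise is additive. Prefactors and manifolds of minima are not treated.

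## 1 Introduction

The time an optimizer needs to leave a well governs which minima it reaches and where it stays. With independent gradient noise, this time obeys a Kramers law: it is exponential in the inverse step size, and the exponent solves a least-action problem (Azizian et al., 2024, 2025). Random reshuffling (RR) falls outside that theory because its noise is dependent across a whole epoch. Li (2026) shows that one-step gradient laws do not even determine reshuffled exits, and that iid bounds on mean exit times do not transfer. We ask what does determine a reshuffled exit, how long it takes, and which minima are selected.

A rare path is produced by a biased data order. We show that its cost is the mutual information between an example and its position in the epoch. This gives four results:

- **Finite windows.** This cost brackets all path probabilities, for every dimension, batch size and momentum. As a consequence, RR is dominated by iid sampling up to a small margin (Section 3).
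- **Complete means.** Mean exit times obey a Kramers law, including for regions that contain saddles (Section 4).
- **Long-run law.** A spanning-tree formula gives the stationary mass of each minimum (Section 4).
- **Barriers.** The RR barrier is infinite for short epochs, is large in flat wells, and approaches the iid barrier for long epochs (Section 5).

## 2 Setting

A pool of $N\ge2$ losses $f_i$ on $\mathbb R^d$ has gradients $g_i$ and mean $f$. With a batch size $b$ dividing $N$, step $h>0$ and momentum $\beta\in[0,1)$, the iteration is
$$
u_n=\beta u_{n-1}-\frac1b\sum_{i\in B_n}g_i(x_{n-1}),\qquad x_n=x_{n-1}+hu_n .
$$
The batches are consecutive groups of $b$ labels, and an epoch consists of $N$ labels. We compare two samplers:

- *iid*: all labels are independent and uniform;
- *RR*: each epoch is an independent uniform permutation of the pool.

Put
$$
\eta=\frac{h}{b(1-\beta)},\qquad T=\eta N,\qquad \ell=\frac{h}{(1-\beta)^2},\qquad z_n=x_n+\frac{h\beta}{1-\beta}u_n .
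$$
Here $\eta$ is the effective step per example, $T$ is the duration of an epoch in gradient-flow time, and $\ell\ge\eta b$ measures the momentum lag.

Let $\mu$ be the uniform law on the labels. For a probability vector $q$ on the labels, write $g_q=\sum_iq(i)g_i$. We write $a\wedge a'$ for a minimum and use $\inf\varnothing=\infty$.

## 3 Reshuffling is dominated by independent sampling

**Plans and their cost.** Fix an initial state and a window of $E$ epochs, and put $M=EN$ and $t=ET$. A *plan* is a sequence $q=(q_1,\dots,q_M)$ of probability vectors on the labels. Its path $x^q$ is obtained by replacing the $j$th sampled gradient by $g_{q_j}$. Its cost is
$$
I(q)=\sum_{j=1}^M\mathrm{KL}(q_j\|\mu).
$$
Every plan is *admissible* for iid sampling. A plan is admissible for RR if, for each label $i$, the numbers $q_j(i)$ sum to one over each epoch. Each epoch is then a doubly stochastic matrix, and its cost is $N$ times the mutual information between position and label.

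Distances between paths are taken in the norm $\max_n\|x_n\|$.

**Theorem 1 (Dimension-free bracket).** *Suppose every $g_i$ is $L$-Lipschitz with $\|g_i\|\le G$, and $\|u_0\|\le G/(1-\beta)$. With a universal constant $C$, put*
$$
\varepsilon=C\,Gt\,e^{4Lt}\Big(\frac{\log N}{N}\Big)^{1/4}.
$$
*The following hold for either sampler.*

*(a) For every set $A$ of paths with $\mathbb P(x\in A)>0$, some admissible plan satisfies $\operatorname{dist}(x^q,A)\le\varepsilon$ and $I(q)\le-\log\mathbb P(x\in A)$.*

*(b) Every admissible plan satisfies $\mathbb P(\operatorname{dist}(x,x^q)\le\varepsilon)\ge\frac12e^{-I(q)}$.*

*Proof idea.* A small subsample of the labels approximately determines the path, whatever the dimension. Every event therefore splits into $e^{o(N)}$ cells of small diameter. The conditional label marginals in the most likely cell form the plan in (a). For (b), each example independently chooses a block of positions, and the van der Waerden permanent inequality shows that these choices fit together often enough. Mixing the plan slightly with $\mu$ absorbs all subexponential losses.

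Apply (a) to RR and then (b) to iid sampling with the same plan.

**Corollary 2 (Domination).** *Under the same assumptions, every set $A$ of paths satisfies*
$$
\mathbb P_{\rm RR}(x\in A)\le2\,\mathbb P_{\rm iid}\big(\operatorname{dist}(x,A)\le2\varepsilon\big).
$$

Neither the losses nor $A$ need be convex, and $h$ need not be small. Comparing the two label laws directly would lose a factor $N^N/N!$ per epoch.

Some margin is necessary. Take $\beta=0$ and $g_i=\pm1$ in equal numbers. Then RR returns exactly to $x_0$ after one epoch, whereas the iid endpoint fluctuates on the scale $TN^{-1/2}$.

## 4 Complete means and the long-run law

**Assumption H.** Fix positive constants $G,L,\lambda,m_0,T_-,T_+$ and $R>1$.

1. On $\|x\|\le R+1$, each $f_i$ is $C^2$ with $\|g_i\|\le G$ and $\|\nabla^2f_i\|\le L$, and $\nabla^2f$ is $L$-Lipschitz. Also $\langle g_i(x),x\rangle\ge\lambda$ for $R-1\le\|x\|\le R+1$.
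2. In that ball, $f$ has $m\le m_0$ critical points $c_1,\dots,c_m$, and $\|\nabla f(x)\|\ge\lambda\min_k\|x-c_k\|$.
3. The covariance $\Sigma_k=N^{-1}\sum_ig_i(c_k)g_i(c_k)^\top$ satisfies $\langle e,\Sigma_ke\rangle\ge\lambda\|e\|^2$ on the span of the eigenvectors of $\nabla^2f(c_k)$ with negative eigenvalue.
4. $T_-\le T\le T_+$.

There is no restriction on $d$, which may exceed $N$. Noise is required only in the unstable directions of saddles.

Put $r_0=\lambda/(2L)$. The Hessian eigenvalues at critical points have modulus at least $\lambda$. Hence critical points are at least $4r_0$ apart, and $f$ is $\lambda/2$-strongly convex within $r_0$ of each local minimum. The state space is $\{\|z\|\le R,\ \|u\|\le G/(1-\beta)\}$, which is invariant for small $\ell$ (Appendix B.1).

**Barriers.** A *flow plan* is a measurable family $(q_s)_{s\ge0}$ of probability vectors. Its *trajectory* and *action* are
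$$
\dot y_s=-g_{q_s}(y_s),\qquad S(q)=\int_0^\infty\mathrm{KL}(q_s\|\mu)\,ds .
$$
Every flow plan is admissible for iid sampling. For RR we require
$$
\frac1T\int_{kT}^{(k+1)T}q_s\,ds=\mu\qquad(k=0,1,\dots).
$$
Let $V_{ij}$ be the infimum of the action over admissible trajectories that start at $c_i$ and converge to $c_j$. These barriers depend on $h,b,\beta$ only through $T$.

Let $c_1$ be a local minimum, and start from $x_0=c_1$, $u_0=0$. For a set $\mathcal D\ni c_1$, let $\tau$ be the first observed update with $x_n\notin\mathcal D$. We may observe every update or only the ends of epochs. Trajectories are correspondingly observed at all times or at multiples of $T$.

Let $V(\mathcal D)$ be the infimum of the action over admissible trajectories from $c_1$ that are observed outside $\mathcal D$. Define
$$
\mathcal D_{-\gamma}=\{x:\operatorname{dist}(x,\mathcal D^c)\ge\gamma\},\qquad
\mathcal D_{+\gamma}=\{x:\operatorname{dist}(x,\mathcal D)<\gamma\}.
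$$
Finally, let $\tau_*$ be the first update that ends an epoch within $r_0/2$ of another local minimum. Let $V_*$ be the minimum of $V_{1j}$ over the other local minima.

**Theorem 3 (Kramers law).** *For all $\gamma,v>0$ there is $\ell_0>0$, depending only on $\gamma$, $v$ and the constants in H, such that the following holds for either sampler when $\ell\le\ell_0$. If $\mathcal D$ is at distance at least $\gamma$ from every local minimum other than $c_1$, then*
$$
\big(V(\mathcal D_{-\gamma})\wedge v\big)-\gamma\ \le\ \eta\log\mathbb E\tau\ \le\ V(\mathcal D_{+\gamma})+\gamma .
$$
*For transitions between minima,*
$$
(V_*\wedge v)-\gamma\ \le\ \eta\log\mathbb E\tau_*\ \le\ V_*+\gamma .
$$
*Each upper bound is asserted when the barrier in it is at most $v$.*

Thus $\mathbb E\tau_*=\exp\{(V_*+o(1))/\eta\}$ as $\ell\to0$, uniformly over all dimensions and all pools satisfying H with bounded $V_*$.

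*Proof idea.* Theorem 1 controls a bounded number of epochs, so its errors must be kept from accumulating. We show that any trajectory of bounded action can be tracked from a nearby start at small extra cost. Near a critical point, stable errors decay by themselves. Unstable errors are removed by favoring some examples in the first half of an epoch and compensating in the second half. The process then reduces to excursions between critical points.

**The long-run law.** Let $W_i$ be the minimum of $\sum_{j\to k}V_{jk}$ over spanning trees on $\{1,\dots,m\}$ directed toward $i$. Put $w_i=W_i-\min_jW_j$. The state at epoch ends is a Feller chain on a compact set, so it has a stationary law.

**Theorem 4 (Selection of minima).** *For all $\gamma,v>0$ there is $\ell_0>0$, with the same dependence, such that the following holds for either sampler when $\ell\le\ell_0$. Suppose some $k$ satisfies $V_{ik}\le v$ for all $i$. Then for every stationary law $\pi$ and every local minimum $c_i$, the mass $\pi_i=\pi(\|x-c_i\|<r_0/2)$ satisfies*
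$$
\big|\,\big((-\eta\log\pi_i)\wedge v\big)-(w_i\wedge v)\,\big|\le\gamma .
$$
*These masses sum to at least $1-\gamma$.*

## 5 The epoch length changes the barriers

Assume that $f$ has a local minimum other than $c_1$. Let $\Delta$ be the infimum of $\max f-f(c_1)$ over continuous paths in $\{\|x\|\le R\}$ from $c_1$ to another local minimum. The *well* of $c_1$ is its connected component in $\{\|x\|\le R,\ f(x)<f(c_1)+\Delta\}$.

**Theorem 5 (Comparison of barriers).** *Under H, $V_*^{\rm RR}\ge V_*^{\rm iid}$. Moreover:*

*(a) Strict gap. If $\Sigma_1\succeq\lambda I$, then $V_*^{\rm RR}\ge V_*^{\rm iid}+\kappa_0$, where $\kappa_0>0$ depends only on the constants in H.*

*(b) Flat wells. Suppose $N^{-1}\sum_ie^{\langle p,g_i(x)-\nabla f(x)\rangle}\le e^{\sigma^2\|p\|^2/2}$ for all $p$ and all $x$ in the well. Suppose also that $\|\nabla^2f_i\|\le L_1$ at points of the ball within $GT$ of the well. Then $V_*^{\rm iid}\ge2\Delta/\sigma^2$ and*
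$$
V_*^{\rm RR}\ge\frac{2\Delta}{\sigma^2}\max\Big\{1,\frac1{(3L_1T)^2}\Big\}.
$$

*(c) Short epochs. If $T\le\min\{1/L,\ \lambda^2/(4GL^2)\}$, then $V_*^{\rm RR}=\infty$.*

*(d) Long epochs. There is $T_1$, depending only on $\gamma$, $v$ and the constants in items 1–3 of H, such that $V_*^{\rm RR}\le V_*^{\rm iid}+\gamma$ whenever $T\ge T_1$ and $V_*^{\rm iid}\le v$.*

Combine (a) with Theorem 3. For bounded $V_*^{\rm iid}$ and small $\ell$, reshuffling multiplies the mean transition time by at least $e^{\kappa_0/(2\eta)}$.

In (b), $2\Delta/\sigma^2$ is the classical barrier for isotropic Gaussian noise. The extra factor requires no alignment between the noise covariance and the Hessian.

**The samplers can select different minima.** Let $f$ be smooth on $\mathbb R$ with exactly three critical points, all nondegenerate: minima at $0$ and $51$, and a maximum at $1$. Require $|f'|\le1/2$ on $[0,51]$ and $|f'|\ge2$ outside $(-1,52)$. Let the depths $\Delta_0=f(1)-f(0)$ and $\Delta_1=f(1)-f(51)$ satisfy $\Delta_0>2\Delta_1$. Half of the pool has loss $f(x)+x$, and half has loss $f(x)-x$.

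**Proposition 6.** *For this pool, fix $T=10$ and let $\ell\to0$. Every iid stationary law concentrates in the narrow global well at $0$. Every RR stationary law concentrates in the wide shallow well at $51$.*

## 6 Related work

**Metastability of SGD.** Azizian et al. (2024, 2025) obtain long-run and hitting-time exponents for SGD with iid noise of full-rank covariance, in a fixed dimension. They build on Freidlin and Wentzell (2012) and Kifer (1990). Our excursion decomposition and tree formula come from that theory. The identification of stationary exponents through cuts follows the max-balancing idea of Schneider and Schneider (1991) and Puhalskii (2020). Our additions are the reshuffled action, momentum and uniformity in the dimension.

**Reshuffling.** Most comparisons with iid sampling concern optimization error (Mishchenko et al., 2020; Liu, 2026). Li (2026) computes a threshold between finite and infinite reshuffled exit means in a scalar affine model; Theorem 5(c) reflects the same confinement. Kühn and Rosenow (2023) show in a quadratic model that reshuffling reduces variance in flat directions, and Theorem 5(b) is a nonlinear counterpart for escape barriers. Beneventano (2023) and Qiu et al. (2026) study drift and saddle avoidance under RR, rather than exponentially rare transitions.

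**Sampling inequalities and entropy.** Hoeffding (1963) compares sampling with and without replacement for convex functions of a sum. Corollary 2 treats arbitrary events of a nonlinear recursion, at the price of a margin. The mutual-information rate for permutations is known from Trashorras (2008) and Kenyon et al. (2020).

Our proof of Theorem 1 is in the spirit of nonlinear large deviations (Chatterjee and Dembo, 2016; Austin, 2019). It uses Maurey's sampling argument (Pisier, 1981) and Csiszár's (1984) conditioning argument. The averaged form of heavy ball is from Sebbouh et al. (2021).

## 7 Conclusion

At the exponential scale, reshuffled exits are governed by the iid entropy cost with one constraint: each example is used once per epoch. This constraint determines mean exit times and the long-run law. It can only raise barriers, and it can change the selected minimum.

**Limitations.** The constants grow at least exponentially in $LT$, so the bounds are not numerical predictions for deep networks. We do not know the optimal margin in Corollary 2. Theorems 3 and 4 need isolated critical points and bounded $T$, and give no prefactor. The hypothesis of Theorem 5(a) forces $d\le G^2/\lambda$. Persistent sampling is not covered.

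## References

- Austin, T. (2019). The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.* 47.
- Azizian, W., Iutzeler, F., Malick, J. and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.
- Azizian, W., Iutzeler, F., Malick, J. and Mertikopoulos, P. (2025). The global convergence time of stochastic gradient descent in non-convex landscapes. arXiv:2503.16398.
- Beneventano, P. (2023). On the trajectories of SGD without replacement. arXiv:2312.16143.
- Chatterjee, S. and Dembo, A. (2016). Nonlinear large deviations. *Adv. Math.* 299.
- Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.
- Egorychev, G. P. (1981). The solution of van der Waerden's problem for permanents. *Adv. Math.* 42.
- Falikman, D. I. (1981). Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Math. Notes* 29.
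- Freidlin, M. I. and Wentzell, A. D. (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Kenyon, R., Král', D., Radin, C. and Winkler, P. (2020). Permutations with fixed pattern densities. *Random Structures Algorithms* 56.
- Kifer, Y. (1990). A discrete-time version of the Wentzell–Freidlin theory. *Ann. Probab.* 18.
- Kühn, M. and Rosenow, B. (2023). Anti-correlated noise in epoch-based stochastic gradient descent. arXiv:2306.05300.
- Li, H. (2026). Sampling and curvature in first-exit comparisons for momentum SGD. arXiv:2610.25191.
- Liu, Z. (2026). Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005.
- Mishchenko, K., Khaled, A. and Richtárik, P. (2020). Random reshuffling: simple analysis with vast improvements. *NeurIPS*.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*.
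- Puhalskii, A. (2020). Large deviation limits of invariant measures. arXiv preprint.
- Qiu, J., Ma, B., Milzarek, A. and Zhang, J. (2026). Stochastic saddle avoidance beyond unit excitation and smoothness. arXiv:2608.03001.
- Schneider, H. and Schneider, M. H. (1991). Max-balancing weighted directed graphs and matrix scaling. *Math. Oper. Res.* 16.
- Sebbouh, O., Gower, R. M. and Defazio, A. (2021). Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*.
- Trashorras, J. (2008). Large deviations for symmetrised empirical measures. *J. Theoret. Probab.* 21.

**Guide to the appendices.** Appendix A proves Theorem 1. Appendix B proves Theorems 3 and 4. Appendix C proves Theorem 5 and Proposition 6.

## A Proof of the finite-window bracket

This appendix does not use that the $g_i$ are gradients. We identify a label sequence with a plan of point masses, and put $\Lambda=Gte^{2Lt}$ and $\omega=\log(N+1)\ge1$.

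### A.1 Deterministic estimates

For a plan $q$, put $X_j=x^q_{\lfloor j/b\rfloor}$, $Z_0=z_0$ and $Z_j=Z_{j-1}-\eta g_{q_j}(X_{j-1})$. The heavy-ball recursion gives
$$
z_n=Z_{nb},\qquad x_n=\beta x_{n-1}+(1-\beta)z_n .
$$
Thus $X_j$ is a convex combination of $x_0,Z_1,\dots,Z_j$, with weights that do not depend on $q$. Since $\|u_n\|\le G/(1-\beta)$ for all $n$, we also have $\sum_j\|X_j-X_{j-1}\|\le Gt$.

For two plans let $\rho(q,q')=\max_j\|Z_j-Z_j'\|$. This bounds the distance between their paths. Gronwall's inequality gives
$$
\rho(q,q')\le e^{Lt}\max_j\Big\|\eta\sum_{l\le j}(g_{q'_l}-g_{q_l})(X_{l-1})\Big\|. \tag{1}
$$

**Blocks.** Split each epoch into $K\le N$ consecutive nonempty blocks of size at most $2N/K$. Let $Y_J$ be the value of $X$ at the start of block $J$, and put
$$
\xi_J=\eta\sum_{J'\le J}\ \sum_{l\in J'}(g_{q'_l}-g_{q_l})(Y_{J'}).
$$
An incomplete block contributes at most $4GT/K$ to the sum in (1). By the bound on the variation of $X$, replacing $X_{l-1}$ by $Y_{J'}$ changes that sum by at most $2L\eta(2N/K)Gt$. Hence
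$$
\rho(q,q')\le e^{Lt}\max_J\|\xi_J\|+4\Lambda/K. \tag{2}
$$
In particular, averaging a plan over each block moves it by at most $4\Lambda/K$. Averaging preserves admissibility and, by convexity, does not increase the cost.

**Shrinking.** For an admissible $q$ and $a>0$, define $\theta$ by $\sqrt{1-\theta}=(1-a/\sqrt{I(q)})_+$, and put $q'=(1-\theta)q+\theta\mu$. This plan is admissible, and it equals $\mu$ when $I(q)\le a^2$. We have $\theta\sqrt{I(q)}\le2a$. Pinsker's inequality gives $\sum_l\|q_l-\mu\|_1\le\sqrt{2MI(q)}$. By convexity and (1),
$$
\sqrt{I(q')}\le\big(\sqrt{I(q)}-a\big)_+,\qquad \rho(q,q')\le3\Lambda a/\sqrt M. \tag{3}
$$

### A.2 Assigning examples to blocks

An *assignment* sends each pair (epoch $e$, label $i$) to a block of epoch $e$. Let $Q_\alpha$ be the law under which the $M$ choices are independent and block $J$ has probability $\alpha(J)=|J|/N$. Let $\mathcal E$ be the event that every block $J$ receives exactly $|J|$ labels.

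The assignment induced by RR has law $Q_\alpha(\cdot\mid\mathcal E)$. In each epoch, the prescribed counts are the most likely among at most $(N+1)^K$ multinomial outcomes. Therefore
$$
Q_\alpha(\mathcal E)\ge e^{-EK\omega}. \tag{4}
$$

Suppose $q$ is RR-admissible and has the constant value $q_J$ on each block $J$. Then $r_{e,i}(J)=|J|q_J(i)$ is a probability vector on the blocks of epoch $e$. Its density with respect to $\alpha$ is $Nq_J(i)\le N$, and
$$
\sum_{e,i}\mathrm{KL}(r_{e,i}\|\alpha)=I(q). \tag{5}
$$
Let $Q_r$ be the product of the $r_{e,i}$. Its probability of the prescribed counts in one epoch is $\prod_J|J|^{|J|}/|J|!$ times the permanent of that epoch's matrix $(q_j(i))$. The permanent of an $N\times N$ doubly stochastic matrix is at least $N!/N^N$, its value at the uniform matrix (Egorychev, 1981; Falikman, 1981). Hence
$$
Q_r(\mathcal E)\ge Q_\alpha(\mathcal E). \tag{6}
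$$

### A.3 Proof of Theorem 1(a)

Take $K=\lceil\sqrt{N/\omega}\,\rceil$.

*Covering.* Fix a label sequence $q$. In each block, independently choose a uniform position, and let $q'$ repeat its label throughout the block. The increments of $\xi_J$ are independent and centered, with second moment at most $(2GT/K)^2$. Doob's inequality gives
$$
\mathbb E\max_J\|\xi_J\|^2\le16G^2t^2/K .
$$
By (2), some choice satisfies $\rho(q,q')\le8\Lambda/\sqrt K$.

There are only $N^{EK}$ label sequences that are constant on blocks. The event $\{x\in A\}$ therefore contains a set $\mathcal C$ of label sequences with
$$
\operatorname{diam}_\rho\mathcal C\le16\Lambda/\sqrt K,\qquad \mathbb P(\mathcal C)\ge e^{-EK\omega}\,\mathbb P(x\in A).
$$

*The plan.* Let $\nu=\mathbb P(\cdot\mid\mathcal C)$, and now let $q_l$ be the law of the $l$th label under $\nu$. This plan is admissible. Fix $i^\circ\in\mathcal C$, with variables $X^\circ,Z^\circ$. Every $i\in\mathcal C$, with variables $X,Z$, satisfies
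$$
\eta\sum_{l\le j}(g_{i_l}-g_{i_l^\circ})(X^\circ_{l-1})
=Z_j^\circ-Z_j+\eta\sum_{l\le j}\big[g_{i_l}(X^\circ_{l-1})-g_{i_l}(X_{l-1})\big].
$$
The right side has norm at most $16(1+Lt)\Lambda/\sqrt K$. Averaging over $\nu$ and applying (1) gives $\rho(i^\circ,q)\le16e^{2Lt}\Lambda/\sqrt K$. Let $\bar q$ be the block average of $q$.

*Its cost.* Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. For iid sampling this gives
$$
I(\bar q)\le I(q)\le\mathrm{KL}(\nu\|\mathbb P)=-\log\mathbb P(\mathcal C).
$$
For RR, the law of the assignment under $\nu$ has density at most $1/(\mathbb P(\mathcal C)Q_\alpha(\mathcal E))$ with respect to $Q_\alpha$. Its marginals are the vectors $r_{e,i}$ associated with $\bar q$. Thus (4) and (5) give $I(\bar q)\le-\log\mathbb P(\mathcal C)+EK\omega$. In both cases,
$$
I(\bar q)\le-\log\mathbb P(x\in A)+2EK\omega .
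$$
Apply (3) with $a^2=2EK\omega$. The resulting plan has cost at most $-\log\mathbb P(x\in A)$. The distance from its path to $A$ is at most
$$
16e^{2Lt}\Lambda/\sqrt K+4\Lambda/K+3\Lambda\sqrt{2K\omega/N}\le\varepsilon .\qquad\square
$$

### A.4 Proof of Theorem 1(b)

Take $K=\lceil N^{1/3}\rceil$, $D=3EK\omega$ and $a=3\sqrt{D\omega}$. Average $q$ over blocks and then apply (3). Call the result $\tilde q$ and its cost $\tilde I$.

We use two product measures on $M$ coordinates:

- for RR, $(Q_0,Q_1)=(Q_\alpha,Q_r)$, with $r$ associated with $\tilde q$;
- for iid sampling, $Q_0=\mu^{\otimes M}$ and $Q_1=\bigotimes_l\tilde q_l$, and $\mathcal E$ denotes the whole space.

In both cases the sampler has law $Q_0(\cdot\mid\mathcal E)$, and $Q_1(\mathcal E)\ge Q_0(\mathcal E)\ge e^{-EK\omega}$.

*The path.* Take $Y_J$ from the path of $\tilde q$, and put
$$
\xi_J=\eta\sum_{J'\le J}\Big(\sum_{\text{labels }i\text{ placed in }J'}g_i(Y_{J'})-|J'|\,g_{\tilde q_{J'}}(Y_{J'})\Big).
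$$
Under $Q_1$, this is a sum of $M$ independent vectors of norm at most $\eta G$, minus its mean. Thus $\mathbb E\|\xi_J\|\le\eta G\sqrt M$. Changing one coordinate changes $\|\xi_J\|$ by at most $2\eta G$. By the bounded-differences inequality, except with $Q_1$-probability $e^{-D}$,
$$
\|\xi_J\|\le\eta G\sqrt M\,(1+\sqrt{2D}). \tag{7}
$$

*The likelihood ratio.* Let $\mathcal L=\log(dQ_1/dQ_0)$. For $0\le w\le N$ and $0<s\le1/\omega$,
$$
w^{1+s}-1-(1+s)(w-1)\le s(1+s)N^s\,(w\log w-w+1).
$$
Indeed, both sides vanish to first order at $w=1$, and their second derivatives are ordered. Also $(1+s)N^s\le1+5s\omega$. Applying this to each coordinate density gives
$$
\log\mathbb E_{Q_1}e^{s\mathcal L}\le s(1+5s\omega)\tilde I .
$$
Choose $s=\sqrt{D/\omega}\big/\big(\sqrt{\tilde I}+\sqrt{D\omega}\big)$. By Markov's inequality, except with $Q_1$-probability $e^{-D}$,
$$
\mathcal L\le(1+5s\omega)\tilde I+D/s\le\big(\sqrt{\tilde I}+a\big)^2 .
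$$
If $\tilde q\ne\mu$, the right side is at most $I(q)$ by (3). If $\tilde q=\mu$, then $\mathcal L=0\le I(q)$.

*Conclusion.* Let $\mathcal G\subset\mathcal E$ be the event that $\mathcal L\le I(q)$ and (7) holds for every $J$. Then
$$
Q_1(\mathcal G)\ge Q_0(\mathcal E)-(EK+1)e^{-D}\ge\tfrac12Q_0(\mathcal E),
$$
so $Q_0(\mathcal G\mid\mathcal E)\ge\frac12e^{-I(q)}$. On $\mathcal G$, whatever the order within blocks, (2), (3) and (7) give
$$
\operatorname{dist}(x,x^q)\le\frac{8\Lambda}K+\frac{\Lambda(3a+1+\sqrt{2D})}{\sqrt M}\le C'\Lambda\,\omega N^{-1/3}\le\varepsilon,
$$
where $C'$ is universal. $\square$

## B Complete means and stationary laws

Constants and thresholds below depend only on the constants in H and on the parameters displayed. All trajectories are admissible and start in $\{\|y\|\le R\}$. They remain there by item 1 of H.

### B.1 Passing to flow plans

In the notation of Appendix A.1, $\|X_j-Z_j\|\le2G\ell$. If $R-\frac12\le\|Z_j\|\le R$ and $\ell$ is small, then
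$$
\|Z_{j+1}\|^2\le\|Z_j\|^2-2\eta(\lambda-2G^2\ell)+\eta^2G^2\le\|Z_j\|^2 .
$$
If $\|Z_j\|<R-\frac12$, one step cannot leave the ball. The state space is therefore invariant under every plan. Composing each $g_i$ with the projection onto $\{\|x\|\le R+1\}$ makes Theorem 1 applicable.

A discrete plan defines a flow plan that is constant on intervals of length $\eta$ and equal to $\mu$ after the window. Its action is $\eta I$. Conversely, averaging a flow plan over these intervals gives a discrete plan with $\eta I\le S$. Both operations preserve admissibility.

Start the trajectory at $y_0=z_0$. The sequences $y_{j\eta}$ and $Z_j$ both follow the maps $y\mapsto y-\eta g_{q_j}(y)$, with errors per step at most $LG\eta^2$ and $2LG\eta\ell$, respectively. Hence $\|Z_j-y_{j\eta}\|\le3LG\ell te^{Lt}$.

Also $N\ge T_-/\ell$. Thus, for each fixed $E$, **Theorem 1 holds for flow plans**, with cost $S/\eta$ and with $x_n$ and $z_n$ compared to $y_{\eta bn}$. Its margin tends to zero as $\ell\to0$, uniformly over initial states and over pools satisfying H.

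### B.2 Tracking and shortening trajectories

**Lemma 7 (Dissipation).** *A trajectory of action at most $v$ is at distance at least $\delta$ from the critical set during at most $K(\delta,v)$ epochs. In particular, it converges to a critical point.*

*Proof.* Pinsker's inequality gives $\|g_q-\nabla f\|^2\le2G^2\mathrm{KL}(q\|\mu)$. Therefore
$$
\frac d{ds}f(y_s)\le-\tfrac12\|\nabla f(y_s)\|^2+G^2\mathrm{KL}(q_s\|\mu), \tag{8}
$$
and $\int_0^\infty\|\nabla f(y_s)\|^2ds\le4RG+2G^2v$. The speed is at most $G$. Each epoch in which the distance reaches $\delta$ thus contributes at least $(\lambda\delta/2)^2\min\{T_-,\delta/(2G)\}$ to this integral. $\square$

**Lemma 8 (Tracking).** *There are $C_v,\delta_v>0$ with the following property. Let $y$ have action $S\le v$, and let $\|y_0'-y_0\|\le\delta\le\delta_v$. Then some trajectory $y'$ from $y_0'$ has action at most $S+C_v\delta$, satisfies $\sup_s\|y_s'-y_s\|\le C_v\delta$, and satisfies $\|y_s'-y_s\|\to0$.*

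*Proof.* *Linear feedback.* Fix a critical point $c$ with Hessian $H$ and covariance $\Sigma$. Let $\Pi$ be the projection onto the negative spectral subspace of $H$. For $\zeta$ in that subspace, put $p_s=\zeta$ on $[0,T/2)$, $p_s=-\zeta$ on $[T/2,T)$, and $p_s=0$ afterwards. The solution of $\dot e=-He-\Sigma p_s$ satisfies
$$
\Pi e_T=\exp(-HT)\big(\Pi e_0-\Theta\,\Pi\Sigma\Pi\,\zeta\big),\qquad \Theta=-H^{-1}\big(I-\exp(HT/2)\big)^2 .
$$
On the range of $\Pi$ we have $\Theta\succeq(1-e^{-\lambda T_-/2})^2/L$ and $\Pi\Sigma\Pi\succeq\lambda$. So some $\zeta$ with $\|\zeta\|\le C\|e_0\|$ gives $\Pi e_T=0$. Then $\|e_T\|\le C\|e_0\|$, and the solution decays at rate at least $\lambda$ after time $T$. Fix an integer $E_0$ such that $\|e_{t_0}\|\le\|e_0\|/4$ at $t_0=E_0T$.

*Quiet windows.* Split time into windows of length $t_0$, and fix a small $r<r_0$. Call a window *quiet* if its action is at most $r^2$ and $y$ stays within $r$ of one critical point $c$.

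In a quiet window, reset the clock, write $e=y'-y$, and choose $\zeta$ from $e_0$ as above. Put $\theta=G\|\zeta\|$, which is at most one for small $e_0$, and use
$$
q_s'=(1-\theta)q_s+\theta\hat q_s,\qquad \hat q_s(i)=\frac{1+\langle p_s,g_i(c)\rangle/\theta}{N}.
$$
If $\theta=0$, use $q'=q$. Since $\sum_ig_i(c)=0$ and $\int_0^Tp_s\,ds=0$, the plan $\hat q$ is admissible. Also $\mathrm{KL}(\hat q_s\|\mu)\le\log2$, so the action increases by at most $C\|e_0\|$. The error satisfies
$$
\dot e=-\big[g_{q_s}(y')-g_{q_s}(y)\big]-\theta(\nabla f-g_{q_s})(y')-\frac1N\sum_i\langle p_s,g_i(c)\rangle g_i(y').
$$
Gronwall's inequality gives $\|e_s\|\le C\|e_0\|$ in the window. The field $g_q-\nabla f$ has norm at most $G\|q-\mu\|_1$ and Lipschitz constant at most $L\|q-\mu\|_1$. Since $\nabla^2f$ is Lipschitz, it follows that
$$
\|\dot e+He+\Sigma p_s\|\le C\big(r+\|e_0\|+\|q_s-\mu\|_1\big)\|e_0\| .
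$$
Moreover $\int_0^{t_0}\|q_s-\mu\|_1ds\le r\sqrt{2t_0}$. Hence $\|e_{t_0}\|\le\|e_0\|/2$ once $r$ and $\|e_0\|$ are below fixed thresholds.

*Other windows.* In these use $q'=q$, so the error grows by at most $e^{Lt_0}$. By Lemma 7 there are at most $n=K(r,v)+v/r^2$ of them. By induction, the error after $k$ windows is at most $(2e^{Lt_0})^n2^{-k}\delta$. This stays below the required threshold if $\delta_v$ is small. Summing over $k$ bounds the added action. $\square$

Apply Lemma 8 at a late epoch end of a trajectory converging to $c_j$. This appends any trajectory from $c_j$, with arbitrarily small errors in position and action. In particular,
$$
V_{ik}\le V_{ij}+V_{jk}.
$$

**Lemma 9 (Descent).** *From every point, some trajectory of arbitrarily small action converges to a local minimum.*

*Proof.* The plan $\mu$ gives gradient flow, which converges to a critical point $c$. If $c$ is not a local minimum, there are arbitrarily close points with smaller loss. Gradient flow from such a point converges to a critical point with smaller loss. Lemma 8 tracks this flow from a late epoch end at arbitrarily small cost. Repeat at most $m$ times. $\square$

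**Lemma 10 (Reaching a point).** *For $\kappa,v>0$ there is an integer $E$ with the following property. Given a trajectory $y$ of action $S\le v$ and a time $s$, there is a trajectory $y'$ from $y_0$ of action at most $S+\kappa/2$ and a time $s'\le ET$ such that $s'\equiv s\pmod T$ and $\|y'_{s'}-y_s\|\le\kappa/2$.*

*Consequently, for small $\ell$ and any state with $z_0=y_0$, both $x_n$ and $z_n$ come within $\kappa$ of $y_s$ during the next $E$ epochs with probability at least $e^{-(S+\kappa)/\eta}$. If $s$ is a multiple of $T$, this happens at an epoch boundary.*

*Proof.* Go through the epochs up to the one containing $s$. Whenever an epoch starts within $\delta$ of a critical point, skip to the last of these epochs that starts within $\delta$ of the same point. At most $K(\delta,v)+m$ epochs remain. They are joined with at most $m$ jumps, each smaller than $2\delta$.

Only whole epochs were deleted, so the plan remains admissible. Remove the jumps from last to first using Lemma 8. The total change in position and in action is at most $2mC_{v+1}\delta$, which is below $\kappa/2$ for small $\delta$. The second assertion follows from Theorem 1(b). $\square$

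### B.3 Excursions

Let $U_i$ be the set of states with $\|z-c_i\|<\delta$, and let $U=\bigcup_iU_i$. A *visit* is an epoch end at which the state lies in $U$. An *excursion* runs from one visit to the next.

For each fixed $E$ and small $\ell$, from every state,
$$
\mathbb P\big(\text{more than }K(\delta/2,v)\text{ of the next }E\text{ epoch ends lie outside }U\big)\le e^{-v/\eta}. \tag{9}
$$
Otherwise Theorem 1(a) would produce a trajectory contradicting Lemma 7. In particular, excursions are almost surely finite.

Let $V_i^{\rm out}$ be the infimum of the action over trajectories from $c_i$ that are observed at distance less than $\gamma$ from $\mathcal D^c$. Then $V_1^{\rm out}=V(\mathcal D_{-\gamma})$, and Lemma 8 gives $V_i^{\rm out}\le V_{ij}+V_j^{\rm out}$.

**Lemma 11.** *Fix $\kappa,\gamma,v>0$. For every small enough $\delta$ there is $E$ such that, for small $\ell$ and from every state in $U_i$:*

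1. *the next visit is to $U_j$ with probability at most $\exp\{-((V_{ij}\wedge v)-\kappa)/\eta\}$;*
2. *the next excursion contains an observed exit from $\mathcal D$ with probability at most $\exp\{-((V_i^{\rm out}\wedge v)-\kappa)/\eta\}$;*
3. *if $j\ne i$ and $V_{ij}\le v$, then $U_j$ is visited within $E$ epochs with probability at least $e^{-(V_{ij}+\kappa)/\eta}$.*

*Proof.* By (9), in items 1 and 2 we may restrict to excursions of at most $K(\delta/2,v)+1$ epochs. Let $p$ be the restricted probability, and assume $p>e^{-v/\eta}$. Theorem 1(a) gives a trajectory of action at most $-\eta\log p$ that starts within $\delta$ of $c_i$.

In item 1, this trajectory is within $2\delta$ of $c_j$ at an epoch end. From that time, track the constant trajectory at $c_j$. Then track the whole result from $c_i$. This gives $V_{ij}\le-\eta\log p+3C_{v+1}\delta$.

In item 2, the trajectory is observed within $\delta$ of $\mathcal D^c$. Tracking it from $c_i$ gives $V_i^{\rm out}\le-\eta\log p+C_v\delta$, provided $(1+C_v)\delta<\gamma$.

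For item 3, track a nearly optimal trajectory from the given starting point. Apply Lemma 10, with accuracy smaller than $\delta/2$ and $\kappa/2$, at an epoch end within $\delta/2$ of $c_j$. $\square$

### B.4 Proof of Theorem 3

Take $\kappa=\gamma/(4m_0)$.

*Upper bound.* Start at any surviving epoch end. Lemma 9 gives a trajectory of action at most $\kappa$ that converges to a local minimum. If this minimum is $c_1$, append a nearly optimal trajectory for $V(\mathcal D_{+\gamma})$. Otherwise the minimum is at distance at least $\gamma$ from $\mathcal D$.

In both cases we obtain a trajectory of action at most $V(\mathcal D_{+\gamma})+2\kappa$ that is observed at distance at least $\gamma/2$ from $\mathcal D$. By Lemma 10, exit occurs within $E$ epochs with probability at least $\exp\{-(V(\mathcal D_{+\gamma})+3\kappa)/\eta\}$. The Markov property gives
$$
\mathbb E\tau\le EN\exp\{(V(\mathcal D_{+\gamma})+3\kappa)/\eta\}.
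$$
Since $N\le T_+/\eta$, the upper bound follows.

*Lower bound.* Take $\delta<\gamma/2$ small enough for Lemma 11. A *cycle* runs between consecutive visits to $U_1$. We bound the probability of an exit during one cycle, uniformly in its starting state. Put $n_*=\lceil e^{2\kappa/\eta}\rceil$.

By Lemmas 9 and 10, from any state the set $U_j$ of some local minimum is visited within a bounded number of epochs, with probability at least $e^{-\kappa/\eta}$. Such a visit either ends the cycle or is an exit. The probability that $n_*$ excursions pass without either event is therefore at most $\exp(-ce^{\kappa/\eta})\le e^{-v/\eta}$.

Suppose instead that exit occurs in one of the first $n_*$ excursions. Erase the loops from the sequence of visited indices. We obtain distinct indices $1=i_0,\dots,i_r$ and excursion numbers $k_0<\dots<k_r\le n_*$ such that:

- for $a<r$, excursion $k_a$ goes from $U_{i_a}$ to $U_{i_{a+1}}$;
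- excursion $k_r$ starts in $U_{i_r}$ and contains an exit.

There are at most $m(mn_*)^m$ such choices. By the strong Markov property, Lemma 11 and the triangle inequalities, each has probability at most $\exp\{-((V_1^{\rm out}\wedge v)-m\kappa)/\eta\}$. For small $\ell$, a cycle thus contains an exit with probability at most
$$
p=\exp\{-((V_1^{\rm out}\wedge v)-4m\kappa)/\eta\}.
$$
The expected number of cycles begun before exit is at least $1/p$, and $\tau$ is at least that number. This proves the lower bound.

*Transitions.* We may assume $\gamma<r_0/2$. Let $\mathcal D$ be the complement of the closed balls of radius $r_0/2$ around the other local minima, and observe at epoch ends. Gradient flow from within $r_0$ of a local minimum converges to it. Hence $V(\mathcal D_{-\gamma})=V(\mathcal D_{+\gamma})=V_*$. $\square$

### B.5 Proof of Theorem 4

Suppose the theorem fails along a sequence of problems with $\ell\to0$. Pass to a subsequence on which $m$, $k$ and the indices of the local minima are fixed, and every $V_{ij}$ converges in $[0,\infty]$. We use the same symbols for the limits. They satisfy the triangle inequality. Since $W_k\le mv$, each $w_i$ converges to the value computed from the limits.

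Let $\kappa,\delta\to0$, and let the cap $v$ in Lemma 11 tend to infinity. Do this slowly enough that the estimates of Appendix B.3 hold along the sequence and $\eta\log E\to0$. Applying (9) over windows much longer than $K(\delta/2,v)$, we may also assume $\pi(U)\to1$. On a further subsequence, $a_i=\lim(-\eta\log\pi(U_i))$ exists in $[0,\infty]$, and $\min_ia_i=0$.

*Balance across cuts.* For a nonempty proper set $\mathcal I$ of indices, put
$$
F_a(\mathcal I)=\min_{i\in\mathcal I,\ j\notin\mathcal I}(a_i+V_{ij}).
$$
Let $\phi(\mathcal I)$ be the stationary probability that the state lies in some $U_i$ with $i\in\mathcal I$ and the next visit has an index outside $\mathcal I$. The restriction of $\pi$ to $U$ is invariant for the chain of visits, so $\phi(\mathcal I)=\phi(\mathcal I^c)$.

Item 1 of Lemma 11 gives $\liminf(-\eta\log\phi(\mathcal I))\ge F_a(\mathcal I)$. Now take $i\in\mathcal I$ and $j\notin\mathcal I$ with $V_{ij}<\infty$. On the event in item 3, one of the first $E$ excursions crosses the cut. Thus
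$$
E\,\phi(\mathcal I)\ge\pi(U_i)\,e^{-(V_{ij}+o(1))/\eta}.
$$
It follows that $-\eta\log\phi(\mathcal I)\to F_a(\mathcal I)$, and so
$$
F_a(\mathcal I)=F_a(\mathcal I^c)\quad\text{for every cut.} \tag{10}
$$

The vector $w$ also satisfies (10). To see this, consider the finite Markov chain with rates $e^{-nV_{ij}}$, which has one closed class. By the Markov chain tree theorem, its stationary weight at $i$ is proportional to the sum, over trees directed toward $i$, of the products of the rates. Equate its fluxes across a cut and let $n\to\infty$.

*Uniqueness.* Put $\mathcal C=\{j:V_{kj}<\infty\}$. Every index has finite cost to every member of $\mathcal C$, and no finite cost leaves $\mathcal C$. The cut $\mathcal C$, if proper, shows that $a=\infty$ outside $\mathcal C$. The cut $\{a<\infty\}$, if proper, then shows that $a$ is finite on $\mathcal C$. The same holds for $w$.

Suppose $a-w$ is not constant on $\mathcal C$. Let $\mathcal I$ be its set of minimizers in $\mathcal C$, and $\chi$ its minimum. Then $F_a(\mathcal I)=F_w(\mathcal I)+\chi$ is finite, whereas $F_a(\mathcal I^c)>F_w(\mathcal I^c)+\chi$. This contradicts (10). Both vectors have minimum zero, so $a=w$.

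*Saddles have vanishing mass.* By (8), leaving the $r_0$-ball of a local minimum from its center costs at least $\lambda r_0^2/(4G^2)$. By Lemma 9, every other critical point has zero cost to some local minimum. Apply (10) to the cut separating the local minima from the rest. It gives $a_i\ge\lambda r_0^2/(4G^2)$ whenever $c_i$ is not a local minimum. The sets $U_i$ of the local minima therefore carry mass tending to one.

*Fixed balls.* Let $c_i$ be a local minimum. Gradient flow takes its $r_0$-ball into its $\delta/2$-ball in a number of epochs depending only on $\delta$. Provided $\delta\to0$ slowly, Theorem 1(b) with the plan $\mu$ and stationarity give
$$
\pi(U_i)\le\pi_i\le2\pi(U_i).
$$
Hence $-\eta\log\pi_i\to w_i$ and the masses $\pi_i$ sum to $1-o(1)$. This contradicts the assumed failure. $\square$

## C Comparing the barriers

Every RR-admissible plan is iid-admissible, so $V_*^{\rm RR}\ge V_*^{\rm iid}$.

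### C.1 The strict gap

Use coordinates centered at $c_1$, and write $H$ and $\Sigma$ for the Hessian and covariance there. The matrix $\Gamma=\int_0^\infty e^{-Hs}\Sigma e^{-Hs}ds$ satisfies $H\Gamma+\Gamma H=\Sigma$. Its spectrum lies in $[\lambda/(2L),\,G^2/(2\lambda)]$.

Take an RR trajectory of finite action from $c_1$ to another local minimum. Extend it to negative times by $y=0$ and $q=\mu$. For a small $r$, let $t_*$ be the first time with $\|y\|=r$, and let $S_*$ be the action up to $t_*$. Put
$$
\xi=y_{t_*},\qquad Q=\tfrac12\langle\xi,\Gamma^{-1}\xi\rangle,\qquad p_s=e^{-H(t_*-s)}\Gamma^{-1}\xi\quad(s\le t_*).
$$
Integrals below are over $(-\infty,t_*]$. We have $\int\langle p_s,\Sigma p_s\rangle ds=2Q$, and $Q$ is of order $r^2$.

*RR pays at least $Q+cr^2$.* We may assume $S_*\le Q+r^2$. Put $\psi_s=-g_{q_s}(0)$. Then
$$
\dot y=-Hy+\psi_s+O\big(r^2+r\|q_s-\mu\|_1\big).
$$
Variation of constants, with Pinsker's and the Cauchy–Schwarz inequalities, gives $\xi=\int e^{-H(t_*-s)}\psi_s\,ds+O(r^2)$. Hence $\int\langle p_s,\psi_s\rangle ds=2Q+O(r^3)$.

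Let $J$ be the last complete epoch ending by $t_*$, which may be $[-T,0]$. Let $\bar p$ be the average of $p$ over $J$. Then $\|\bar p\|\ge e^{-2LT_+}\|\Gamma^{-1}\xi\|$.

Put $p'=p-\bar p\,\mathbf 1_J$. Admissibility gives $\int_J\psi_s\,ds=0$, so $\int\langle p_s',\psi_s\rangle ds=2Q+O(r^3)$. Also $\int\langle p_s',\Sigma p_s'\rangle ds=2Q-T\langle\bar p,\Sigma\bar p\rangle$. The variational formula for relative entropy gives
$$
\mathrm{KL}(q_s\|\mu)\ge\langle p_s',\psi_s\rangle-\tfrac12\langle p_s',\Sigma p_s'\rangle-C\|p_s'\|^3 .
$$
Integrating, for small $r$,
$$
S_*\ge Q+\tfrac T2\langle\bar p,\Sigma\bar p\rangle-O(r^3)\ge Q+cr^2 .
$$

*Iid sampling pays at most $Q+O(r^3)$.* The curve $Y_s=\Gamma p_s$ runs from $0$ to $\xi$ and satisfies $\dot Y=-HY+\Sigma p$. The matrix
$$
\Sigma(y)=\frac1N\sum_ig_i(y)g_i(0)^\top=\Sigma+O(\|y\|)
$$
is invertible near $0$. Put
$$
\tilde p_s=\Sigma(Y_s)^{-1}\big(\dot Y_s+\nabla f(Y_s)\big)=p_s+O(\|p_s\|^2).
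$$
The plan $(1-\langle\tilde p_s,g_i(0)\rangle)/N$ has trajectory exactly $Y$ and action $Q+O(r^3)$. Continue after $t_*$ with the original plan. Start this trajectory at a very negative time and track it from $c_1$ by Lemma 8, at arbitrarily small cost. For a fixed small $r$, the total action has decreased by at least $cr^2/2$. This proves (a). $\square$

### C.2 Flat wells and short epochs

In the well, the sub-Gaussian bound and the variational formula give $\|g_q-\nabla f\|^2\le2\sigma^2\mathrm{KL}(q\|\mu)$. While a trajectory remains there,
$$
\frac d{ds}f(y_s)\le\tfrac14\|(g_{q_s}-\nabla f)(y_s)\|^2\le\tfrac{\sigma^2}2\mathrm{KL}(q_s\|\mu).
$$
A trajectory that converges to another minimum must leave the well. Hence $V_*^{\rm iid}\ge2\Delta/\sigma^2$.

Now let $L_1T\le1/3$, and consider one RR epoch of action $S$ that starts at a point $y_0$ of the well. By admissibility,
$$
y_T-y_0=-T\nabla f(y_0)+e,\qquad e=-\int_0^T\big[g_{q_s}(y_s)-g_{q_s}(y_0)\big]ds. \tag{11}
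$$
Put $\varrho=\sup_{s\le T}\|y_s-y_0\|$. Then $\|e\|\le L_1T\varrho$ and
$$
\varrho\le T\|\nabla f(y_0)\|+\sigma\sqrt{2TS}+L_1T\varrho .
$$
These inequalities give
$$
\|e\|^2\le\tfrac12T^2\|\nabla f(y_0)\|^2+9(L_1T)^2\sigma^2TS .
$$
For $\theta\in[0,1]$, Taylor's formula with $L_1\le1/T$ yields
$$
f\big(y_0+\theta(y_T-y_0)\big)-f(y_0)\le\theta\,\frac{\|e\|^2-T^2\|\nabla f(y_0)\|^2}{2T}\le\tfrac92(L_1T)^2\sigma^2S .
$$
Suppose the total action is less than $2\Delta/(3L_1T\sigma)^2$. By induction, the polygon through the epoch ends stays in the well, so the trajectory cannot converge to another minimum. This proves (b).

For (c), identity (11) holds for every RR epoch, with $\|e\|\le LGT^2$. If $\|y_0-c_1\|\le r_0$, strong convexity and the bound on $T$ give
$$
\|y_T-c_1\|\le(1-\lambda T/2)r_0+LGT^2\le r_0 .
$$
No other critical point can then be the limit. $\square$

### C.3 Long epochs

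The iid barrier does not involve $T$, so we apply the first assertion of Lemma 10 with epoch length one. This gives a plan on $[0,t_1]$, with $t_1$ bounded independently of $T$, whose action is at most $V_*^{\rm iid}+\gamma/2$. Its trajectory ends within $r_0/4$ of another local minimum $c_j$.

*Removing overused labels.* Put $a(i)=N\int_0^{t_1}q_s(i)\,ds$ and $\mathcal K=\{i:a(i)>\sqrt T\}$. The $\mu$-mean of $a$ is $t_1$, so $\mu(\mathcal K)\le t_1/\sqrt T$. The entropy inequality
$$
q_s(\mathcal K)\log\frac1{\mu(\mathcal K)}\le\mathrm{KL}(q_s\|\mu)+\log2
$$
shows that $\int_0^{t_1}q_s(\mathcal K)\,ds\to0$ uniformly as $T\to\infty$.

Replace $q_s$ by $q_s'=q_s\mathbf 1_{\mathcal K^c}+p\mu$, where $p=q_s(\mathcal K)$. By Gronwall's inequality, the endpoint moves by $o(1)$. Convexity and $x\log x\ge x-1$ give
$$
\mathrm{KL}(q_s'\|\mu)\le\mathrm{KL}(q_s\|\mu)-\sum_{i\in\mathcal K}q_s(i)\log\big(Nq_s(i)\big)-(1-p)\log(1-p)\le\mathrm{KL}(q_s\|\mu)+\mu(\mathcal K).
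$$
The new usage $a'$ has mean $t_1$ and satisfies $a'\le\sqrt T+t_1$.

*Completing the epoch.* On $[t_1,T]$ use the constant plan
$$
q''(i)=\frac{T-a'(i)}{N(T-t_1)},
$$
and use $\mu$ afterwards. For large $T$, the result is RR-admissible. Bounding relative entropy by the $\chi^2$ divergence, the added action is at most $(\sqrt T+t_1)t_1/(T-t_1)\to0$.

Also $\|q''-\mu\|_1\le2t_1/(T-t_1)$. For large $T$, strong convexity therefore keeps the trajectory within $r_0/2$ of $c_j$ until time $T$. It then converges to $c_j$. This proves (d). $\square$

### C.4 Proof of Proposition 6

Assumption H holds with $R=53$ and constants independent of $N$. We label the critical points by their positions. For both samplers, Lemma 8 gives $V_{1,0}=V_{1,51}=0$.

*Iid sampling.* The noise is sub-Gaussian with $\sigma=1$. By Appendix C.2, both $V_{0,1}$ and $V_{0,51}$ are at least $2\Delta_0$.

On $(1,51)$, choose the plan under which the noise $\pm1$ has mean $-2f'(y)$. Its trajectory is reversed gradient flow, and its relative entropy is at most $4f'(y)^2$. With Lemma 8 at the endpoints, this gives $V_{51,0}\le4\Delta_1$. Hence
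$$
W_0\le4\Delta_1<2\Delta_0\le W_{51},
$$
and Theorem 4 gives concentration in the well at $0$.

*Reshuffling.* From $0$, use the losses $f(x)+x$ for half an epoch. The trajectory stays above $-1$. Then use $f(x)-x$, whose velocity is at least $1/2$ below $51$. The epoch ends at or beyond $3/2$, so $V_{0,51}\le10\log2$.

For the reverse direction, the speed on $[0,51]$ is at most $3/2$. An epoch that starts in $(16,36)$ stays in $(1,51)$. By admissibility its net displacement is $-\int_0^Tf'(y_s)\,ds>0$. An epoch that starts at or beyond $36$ ends at or beyond $21$.

Starting from $51$, epoch ends therefore remain above $16$. Thus $V_{51,0}=V_{51,1}=\infty$, and $W_0=\infty$ while $W_{51}<\infty$. Theorem 4 gives concentration in the well at $51$. $\square$
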